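# The Limits of Game Mining

Claude

*Autonomous unpublished manuscript*

## A Gaussian $n\times n$ Game Escapes Full Extraction with Probability $4^{-n+o(n)}$

**Abstract.** A game miner offers outcome-contingent contracts to two players who are about to play a game. Bono and Wolpert bound her profit by the surplus, which is the largest total payoff less the two minmax payoffs. We ask whether she can approach this bound in *every* subgame perfect equilibrium, using one round of offers with unbounded payments of either sign. For every size from $2\times2$ up, we give an open set of games with positive surplus in which she can guarantee no profit. Such failures are rare. In an $n\times n$ game with independent standard Gaussian payoffs, her guarantee falls short of the surplus with probability $4^{-n+o(n)}$. Outside an event of that probability, she comes arbitrarily close to the surplus with contracts that make acceptance strictly dominant and leave a unique Nash equilibrium once both are signed.

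## 1 Introduction

### 1.1 How Much Can Be Mined?

In Section 4.4 of Bono and Wolpert (2014), henceforth BW, an outside party $G$ offers each of two players a contract whose payments depend on how they later play a game. BW's Proposition 7 bounds her profit by the *surplus* $S$, the largest total payoff less the two minmax payoffs. Their Example 5 nearly attains this bound in one $3\times3$ game. We study how generally it can be attained.

The following example shows where the difficulty lies.

**Example 1.** Two firms face a prisoner's dilemma:

| | Defect | Cooperate |
|---|---|---|
| **Defect** | 1, 1 | 5, 0 |
| **Cooperate** | 0, 5 | 3, 3 |

The surplus is $6-1-1=4$. Suppose $G$ offers each firm a contract that fixes its net payoff at $1.01$ in every cell. In one equilibrium, both sign and cooperate, a refusal is met with defection, and $G$ earns $3.98$. In another, both sign and defect, and $G$ loses $0.02$.

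No redesign repairs this. By Proposition 1 below, every pair of contracts admits an equilibrium in which $G$ earns at most zero.

The trouble is that a contract cannot refer to whether the opponent has signed. A single payoff matrix must make its holder punish an opponent who refuses and also play efficiently with one who accepts.

Write $g$ for the supremum of the profits that $G$ can guarantee in every equilibrium. Our main result, Theorem 1, concerns $n\times n$ games with independent standard Gaussian payoffs. It says that, for large $n$,
$$n^{-12}\,4^{-n}\;\le\;\Pr(g<S)\;\le\;4^{-n+o(n)}.$$
So in almost all of these games, the BW bound cannot be lowered at all, even if equilibria are selected against the miner. The theorem also gives the exact exponential rate of the games in which it can.

### 1.2 Related Literature

The closest work is BW, whose protocol we use unchanged. Ramírez et al. (2023) study a related manipulator, mainly in a $2\times2$ example. Their manipulator can alter the payoffs of a player who declines her offer, which ours cannot. We know of no earlier result showing that the BW bound is attained in every equilibrium of a typical two-player game.

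Profiting by worsening the position of those who refuse is an established idea [see Jehiel, Moldovanu and Stacchetti 1996; Spiegler 2000]. Segal (1999) shows that a principal who can condition each agent's trade on the others' messages can combine efficiency with the harshest punishments. Our miner has no messages to condition on, and punishment must arise in every Nash equilibrium that follows a refusal. To prevent joint refusal, we borrow the device of generous promises that cost nothing in equilibrium [see Spiegler 2000; Segal 2003; Monderer and Tennenholtz 2004; BW].

Kreps (1974) and Wu et al. (2023) construct games with a prescribed unique equilibrium. Our two matrices must control three games at once, and in two of them one player's payoffs are given. We start from the standard observation that a player whose incentives are opposed to his rival's will minmax that rival [see Moulin and Vial 1978].

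Optimal strategies of Gaussian zero-sum games are studied by Faris and Maier (1987), Jonasson (2004), Cosson and Massoulié (2026) and Zhou (2026). The comparison of their support size with a binomial variable is due to Faris and Maier. We need a version that holds far into the tails, and prove it as an auxiliary lemma.

### 1.3 Overview

Section 2 gives the model and defines each player's *kernel*, the rows and columns involved in holding him to his minmax payoff. Section 3 shows that the miner falls short when the two kernels coincide and contain no efficient cell. Section 4 constructs contracts that approach the surplus under three geometric conditions. Section 5 shows that, in Gaussian games, these conditions are overwhelmingly likely to hold unless the kernels nearly coincide, and derives the rate $4^{-n}$. Section 6 discusses what remains open.

## 2 Notation

The game is $\Gamma=(U,V)$, where $U$ and $V$ are $m\times n$ matrices and $m,n\ge2$. Player $A$ chooses $x\in\Delta_m$ and receives $x^TUy$. Player $B$ chooses $y\in\Delta_n$ and receives $x^TVy$. The sets of pure best responses in $\Gamma$ are $BR_A(y)$ and $BR_B(x)$.

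We write $e_i$ for a pure strategy, $\mathbf 1$ for the all-ones vector, and $\Delta(I)$ for the strategies supported in $I$. The set $(p,z]$ is $\{(1-\theta)p+\theta z:0<\theta\le1\}$, and $[p,z]$ is the closed segment.

Play has three stages.

1. $G$ publicly offers arbitrary real matrices $D_A$ and $D_B$. Their entries are payments from the player to $G$.
2. The players simultaneously accept or reject, possibly at random. The decisions are then observed.
3. They play $(U,V)$, $(U',V)$, $(U,V')$ or $(U',V')$ accordingly, where $U'=U-D_A$ and $V'=V-D_B$.

Choosing contracts is therefore the same as choosing $U'$ and $V'$.

**Definition 1.** The *guarantee* $g$ is the supremum over $(D_A,D_B)$ of the infimum of $G$'s expected profit over the subgame perfect equilibria (SPE) that follow the offer. The *surplus* is $S=W-v_A-v_B$, where
$$W=\max_{i,j}(U_{ij}+V_{ij}),\qquad v_A=\min_y\max_i(Uy)_i,\qquad v_B=\min_x\max_j(x^TV)_j .$$

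A player who rejects receives at least his minmax payoff, and the three parties' payoffs sum to at most $W$. So no SPE gives $G$ more than $S$. This is the BW bound, with its minima read over mixed strategies and its last term read with $A$'s payoffs. Since null contracts earn zero, $0\le g\le S$.

**Definition 2.** The game is *regular* if the minimizer $q$ defining $v_A$ and the minimizer $p$ defining $v_B$ are unique. The *kernels* of $A$ and $B$ are then
$$(I_A,J_A)=(BR_A(q),\ \operatorname{supp}q),\qquad (I_B,J_B)=(\operatorname{supp}p,\ BR_B(p)).$$

If the kernels coincide, then $(p,q)$ is a Nash equilibrium (NE) of $\Gamma$ that pays both players their minmax payoffs.

## 3 Games That Resist Mining

Let $\Gamma$ be regular. Call $x$ a *corner* if $(x,\max_j(x^TV)_j)$ is a vertex of the polyhedron
$$P=\{(x,u):x\in\Delta_m,\ u\ge(x^TV)_j\text{ for all }j\}.$$
Let $\gamma_B>0$ be the least value of $\max_j(x^TV)_j-v_B$ over corners $x\ne p$. Define corners $y$ and the number $\gamma_A$ in the same way from $U$.

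**Proposition 1.** *If $\Gamma$ is regular and both kernels equal $(I,J)$, then $g\le S-\gamma$, where*
$$\gamma=\min\Big\{\gamma_A,\ \gamma_B,\ W-\max_{i\in I,\,j\in J}(U_{ij}+V_{ij})\Big\}.$$

*Proof.* Fix $U'$ and $V'$. We select an NE in each of the four final games. In $(U,V)$, select $(p,q)$.

Let $y^1$ be $B$'s strategy in some NE of $(U',V)$. The strategies $x$ that form an NE with $y^1$ correspond to a nonempty bounded face of $P$. This face is defined by $x_i=0$ for rows that are not optimal against $y^1$, and $(x^TV)_j=u$ for $j\in\operatorname{supp}y^1$. Hence we can select an NE $(x^1,y^1)$ in which $x^1$ is a corner. Likewise, select an NE $(x^2,y^2)$ of $(U,V')$ in which $y^2$ is a corner.

If $x^1=p$, then $y^1\in\Delta(J)$ and every row in $I$ is optimal against $y^1$ under $U'$. If $y^2=q$, then $x^2\in\Delta(I)$ and every column in $J$ is optimal against $x^2$ under $V'$. When both hold, $(x^2,y^1)$ is therefore an NE of $(U',V')$, and we select it. Otherwise we select any NE of $(U',V')$. Complete these selections to an SPE with an equilibrium of the acceptance stage.

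For acceptance decisions $(\alpha,\beta)$, let $w(\alpha,\beta)$ be the expected value of $U+V$ in the selected NE. Let $o_A(\beta)$ be $A$'s payoff if he rejects while $B$ decides $\beta$, and define $o_B(\alpha)$ similarly. Each player gets at least his expected payoff from rejecting, so the profit is at most
$$\mathbf E[w-o_A-o_B]=S-\mathbf E\big[(W-w)+(o_A-v_A)+(o_B-v_B)\big].$$
The three terms in the last expectation are nonnegative. If $A$ accepts and $x^1\ne p$, the third is at least $\gamma_B$. If $B$ accepts and $y^2\ne q$, the second is at least $\gamma_A$. In every remaining case play stays within $I\times J$, so the first is at least $\gamma$. ∎

In Example 1, the corners are the pure strategies and $\gamma=4=S$, so $g=0$. The same conclusion holds on an open set of games of every size.

**Example 2.** For $i,j>1$, put payoffs $(1,1)$ in cell $(1,1)$, $(5.5,0)$ in $(1,j)$, $(0,5.5)$ in $(i,1)$ and $(3,3)$ in $(i,j)$. In every nearby game, the first actions are strictly dominant and both kernels are $(\{1\},\{1\})$. The numbers $\gamma_A$ and $\gamma_B$ are near $4.5$. The third term defining $\gamma$ equals $S$, which is near $4$. Thus $g=0<S$ throughout a neighborhood.

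## 4 Full Extraction

In this section $\Gamma$ is regular. Each definition and statement has a mirror image with the players exchanged.

### 4.1 Contracts That Punish

We first find a large family of contracts under which $A$ holds a refusing $B$ to $v_B$.

**Definition 3.** A vector $f\in\mathbb R^m$ is *admissible for column $j$* if $p\cdot f\ge0$, and $x\cdot f<0$ for every $x\ne p$ with $j\in BR_B(x)$.

The vector $f^0_j=v_B\mathbf 1-Ve_j$ is admissible for $j$ because $p$ is unique. So is
$$f_j^0+\eta^{-1}(Vw-Ve_j)\qquad\text{for any }w\in\Delta(J_B),\ \eta>0. \tag{1}$$
Indeed, the added term is nonnegative at $p$ and nonpositive wherever $j$ is a best response.

**Lemma 1.** *Let column $j$ of $F$ be admissible for $j$, for every $j$. Let $U'_{ij}=\lambda_iF_{ij}$ with all $\lambda_i>0$. Suppose that $\operatorname{supp}y\subseteq BR_B(x)$, and that under $U'$ each row in $\operatorname{supp}x$ does at least as well against $y$ as each row in $I_B$. Then $x=p$.*

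*Proof.* Since $p^TFy\ge0$, some row in $I_B$ earns a nonnegative payoff. Hence $(Fy)_i\ge0$ on $\operatorname{supp}x$, and $x^TFy\ge0$. If $x\ne p$, admissibility gives $x^TFy<0$. ∎

**Lemma 2.** *If $z\in\Delta_m$ and column $j$ is not a best response anywhere on $(p,z]$, then some $f$ admissible for $j$ has $z\cdot f>0$.*

*Proof.* Suppose $j\in J_B$. Near $p$, all best responses lie in $J_B$. So some $d\in J_B$ beats $j$ at a point of $(p,z]$. The two columns tie at $p$, so $d$ beats $j$ at $z$. Use (1) with $w=e_d$ and $\eta$ small.

Suppose $j\notin J_B$. The compact convex set on which $j$ is a best response, which may be empty, misses $[p,z]$. Some affine function is negative on this set and positive on the segment. On the simplex, that function has the form $x\cdot f$. ∎

### 4.2 Two Contracts at Once

The weights $\lambda_i$ and the admissible vectors can be varied without affecting the punishment. We use this freedom to determine play when both players sign.

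**Proposition 2.** *Let $\Gamma$ be regular, let $(s,t)$ be a cell, and put $K=J_A\cup\{t\}$. Suppose there are a set of rows $R$ with $s\notin R$, a strategy $z\in\Delta(R)$, and a column $c\notin K$ such that:*

- *(i) no column in $K$ is a best response of $B$ anywhere on $(p,z]$;*
- *(ii) no row in $R$ is a best response of $A$ anywhere on $(q,e_t]$ or $[e_t,e_c]$;*
- *(iii) the point $(V_{ic})_{i\in R\cup\{s\}}$ is interior, in $\mathbb R^{R\cup\{s\}}$, to the convex hull of the points $(V_{ij})_{i\in R\cup\{s\}}$ with $j\in J_B$.*

*Then for every $\varepsilon>0$ there are contracts with the following properties.*

- *(a) The game $(U',V')$ has a unique NE. It puts probability at least $1-\varepsilon$ on $(s,t)$ and pays the players $v_A+\varepsilon$ and $v_B+\varepsilon$.*
- *(b) Whichever NE are selected in the final games, accepting is strictly dominant for both players at stage two.*

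*In particular, if $U_{st}+V_{st}=W$, then $g=S$.*

*Proof.* **Step 1: $A$'s contract.** Choose a matrix $F$ with admissible columns $f_j$ as follows.

- For $j\in K$, use (i) and Lemma 2 to get $z\cdot f_j>0$.
- For $c$, condition (iii) gives, for small $\eta$, some $w\in\Delta(J_B)$ such that $Vw-Ve_c$ agrees with $\eta(e_s-f_c^0)$ on $R\cup\{s\}$. Then (1) gives $F_{sc}=1$ and $F_{ic}=0$ for $i\in R$.
- For all other columns, use $f_j^0$.

Let $r$ maximize $F_{it}$ over $i\in R$, so that $F_{rt}>0$. Put $U'_{ij}=\lambda_iF_{ij}$, where
$$\lambda_r=2\lambda^2,\qquad \lambda_i=\lambda^2\ \ (i\in R\setminus\{r\}),\qquad \lambda_s=\lambda,\qquad \lambda_i=1\ \text{ otherwise}.$$
For large $\lambda$, best responses under $U'$ satisfy the following.

**(A1)** Against any $y\in\Delta(K)$, every best response lies in $R$.

**(A2)** There is $\theta^*\in(0,1)$ such that the set of best responses to $(1-\theta)e_t+\theta e_c$ is $\{r\}$ for $\theta<\theta^*$, is $\{r,s\}$ for $\theta=\theta^*$, and is $\{s\}$ for $\theta>\theta^*$.

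To check these, put $M=\max|F_{ij}|$. In (A1), some row in $R$ earns at least $\lambda^2\min_{j\in K}z\cdot f_j$, while rows outside $R$ earn at most $\lambda M$.

In (A2), rows $r$ and $s$ earn
$$2\lambda^2(1-\theta)F_{rt}\qquad\text{and}\qquad\lambda\big((1-\theta)F_{st}+\theta\big).$$
For large $\lambda$, their sum exceeds $2M$ for all $\theta\in[0,1]$. This excludes the rows outside $R\cup\{s\}$. Any other row in $R$ is beaten by $r$ when $\theta<1$ and by $s$ when $\theta=1$. Finally, the payoff of $r$ minus that of $s$ is affine in $\theta$, positive at $0$ and negative at $1$.

**Step 2: $B$'s contract.** By (ii) and the mirror image of Lemma 2, there is a matrix $E$ with admissible rows such that $E_{it}>0$ for all $i\in R$. Put $V'_{ij}=E_{ij}$ for $j\in K\setminus\{t\}$, and $V'_{it}=\mu E_{it}$. Take $\mu>0$ so large that $t$ strictly beats the rest of $K$ in every row of $R$.

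Next put $V'_{ic}=V'_{it}+h_i$, where $h_i=1$ on $R$ and $h_i=-H$ elsewhere. Make each remaining column strictly dominated by $t$.

If $c$ is a best response to $x$, then $x\cdot h\ge0$, so $x$ gives $R$ probability at least $H/(H+1)$. For large $H$, column $t$ strictly beats the rest of $K$ at every such $x$. Best responses under $V'$ therefore satisfy the following.

**(B1)** Against any $x\in\Delta(R)$, the only best response is $c$.

**(B2)** If $c$ is a best response to $x$, then $x$ uses a row of $R$ and all best responses lie in $\{t,c\}$.

**Step 3: the three games.** By Lemma 1, every NE of $(U',V)$ has $x=p$.

Consider an NE $(x,y)$ of $(U,V')$. If $y_c>0$, then (B2) makes a row of $R$ a best response under $U$ at a point of $[e_t,e_c]$. This contradicts (ii). So $y\in\Delta(K)$. On $K$, which contains $J_A$, the columns of $V'$ are positive multiples of those of $E$. The mirror image of Lemma 1 then gives $y=q$.

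Now consider an NE $(x,y)$ of $(U',V')$. If $y_c=0$, then $y\in\Delta(K)$, and (A1) and (B1) force $y=e_c$, a contradiction. So $y_c>0$. By (B2), $y\in[e_t,e_c]$ and $x$ uses a row of $R$. By (A2), $x\in[e_r,e_s]$, $x_r>0$ and $y_c\le\theta^*<1$.

Thus $B$ uses both $t$ and $c$, so $x\cdot h=0$ and $x_s=1/(H+1)$. Then $A$ uses both $r$ and $s$, so $y_c=\theta^*$. An NE exists, and we have shown that it is unique.

**Step 4: moving the equilibrium.** Multiply column $c$ of $U'$ by a large number $\kappa$. In any game with row payoffs $U'$, the new NE are obtained from the old ones by dividing $y_c$ by $\kappa$ and renormalizing $y$. This holds because the operation preserves $A$'s best responses, while $B$'s equilibrium condition involves only $x$ and the support of $y$. In the same way, multiply row $r$ of $V'$ by $\kappa$.

The conclusions $x=p$ in $(U',V)$ and $y=q$ in $(U,V')$ still hold. The game $(U',V')$ still has a unique NE $(x^*,y^*)$, whose supports and best-response sets are $\{r,s\}$ and $\{t,c\}$. For large $\kappa$, we have $x_s^*y_t^*\ge1-\varepsilon$.

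**Step 5: setting prices.** The set $Y$ of $B$'s equilibrium strategies in $(U',V)$ is a polytope, because $A$'s strategy is always $p$. We claim that $y^*\notin Y$. Otherwise $I_B\subseteq\{r,s\}$. All the points in (iii) with $j\in J_B$ would then lie in the hyperplane $\{\xi:\sum_ip_i\xi_i=v_B\}$, and their hull would have no interior.

Likewise, the set $X$ of $A$'s equilibrium strategies in $(U,V')$ is a polytope, and $x^*\notin X$. Otherwise $J_A\subseteq\{t,c\}$, so $q=e_t$ and $r\in BR_A(e_t)$, contrary to (ii).

By separation, some $\phi\in\mathbb R^n$ satisfies $\phi\cdot y^*=0$ and $\phi\cdot y\ge1$ on $Y$. Add $L\phi_j+L_0$ to each entry $U'_{ij}$. This changes no best response. Choose $L_0$ so that $A$ receives $v_A+\varepsilon$ at $(x^*,y^*)$. Then choose $L$ so that he receives more than $\max U_{ij}$ in every NE of $(U',V)$. Do the same for $B$, using $X$. This proves (a).

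If $B$ accepts, $A$ gets $v_A+\varepsilon$ by accepting and $v_A$ by rejecting. If $B$ rejects, $A$ gets more by accepting than any outcome of $\Gamma$ pays him. The same holds for $B$, which proves (b).

The profit in every SPE is thus $x^{*T}(U+V)y^*-v_A-v_B-2\varepsilon$. If $U_{st}+V_{st}=W$, this tends to $S$ as $\varepsilon\to0$. ∎

The column $c$ replaces the clause that a contract cannot contain. When $B$ has signed, he plays $c$ with a small probability. The contract makes $A$ sensitive enough to that probability to be willing to play $s$.

## 5 Mining a Random Game

From now on, $m=n$ and all entries of $U$ and $V$ are independent standard Gaussians.

We use the following standard facts [see Jonasson 2004; Cosson and Massoulié 2026, Proposition 2.1]. Almost surely, a Gaussian zero-sum game has unique optimal strategies. Their supports have equal size, and each support is exactly the set of best responses to the other strategy. The submatrix $M$ on these supports is invertible, and the column player's strategy is proportional to $M^{-1}\mathbf 1$.

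So $\Gamma$ is almost surely regular, with $|I_A|=|J_A|$ and $|I_B|=|J_B|$. The two kernels are independent. By symmetry, each equals any given pair of $k$-element sets with the same probability, which we call $\pi_k$.

### 5.1 Distant Kernels

Call an event *negligible* if, for every $C$, its probability is at most $e^{-Cn}$ for all large $n$. A union of $e^{O(n)}$ events with a common negligible bound is negligible. A finite set is in *convex position* if none of its points is interior to its convex hull.

**Lemma 3.** *Fix $\eta>0$ and $d\in\{2,3\}$. Among at most $n$ independent standard Gaussian points in $\mathbb R^d$, the existence of at least $\eta n$ points in convex position is negligible.*

*Proof.* Each point of a set in convex position maximizes a nonzero linear function over that set. So some open orthant with its apex at that point contains no point of the set. At least $\eta n/8$ points share the direction $\sigma\in\{\pm1\}^d$ of this orthant.

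Cut each axis into $L>d$ intervals of equal probability. These points occupy at most one box on each diagonal of the grid in direction $\sigma$. They therefore lie in at most $dL^{d-1}$ boxes, of total probability at most $d/L$. A union bound over sets of boxes and sets of points gives probability at most $2^{L^d}2^n(d/L)^{\eta n/8}$. The constant $L$ can be taken arbitrarily large. ∎

**Proposition 3.** *Fix $\delta\in(0,1)$. The event that $|J_B\setminus J_A|\ge\delta n$ and the hypotheses of Proposition 2 fail for some cell is negligible.*

*Proof.* We first show that four events are negligible.

**(E1)** *For some $t$, more than $n/4$ rows are best responses of $A$ somewhere on $(q,e_t]$.*

If $q=e_t$, there is almost surely only one such row. Suppose $q\neq e_t$. The rows of $I_A$ tie at $q$, so among them only the one with the largest entry in column $t$ can qualify. For the qualifying rows outside $I_A$, the points $((Uq)_i,U_{it})$ are in convex position.

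Fix $t$ and a candidate kernel $(I,J)$. The corresponding candidate for $q$ is determined by the submatrix on $I\times J$. If it differs from $e_t$, it is linearly independent of $e_t$. Given this submatrix, the points with $i\notin I$ are then independent standard Gaussian points, up to a common invertible linear map. Apply Lemma 3 and sum over the at most $n4^n$ choices of $t$, $I$ and $J$.

**(E2)** *For some $r$ and $t$, at least $n/4$ rows beat $r$ in column $t$ of $U$, yet for at least $\delta n/4$ columns $c\ne t$, row $r$ is a best response somewhere on $[e_t,e_c]$.*

In each such column $c$, row $r$ must beat all of those rows. Given column $t$, this happens independently across $c$, each time with probability at most $4/n$. So (E2) has probability at most $n^22^n(4/n)^{\delta n/4}$.

**(E3)** *For some set $D$ of at least $\delta n/2$ columns and some set $T$ of at least $n/4$ rows, there are no distinct $r,r'\in T$ and $d\in D$ with*
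$$V_{rd}+V_{r'd}>V_{rj}+V_{r'j}\quad\text{for all }j\notin D. \tag{2}$$

Fix $D$ and $T$, and put $\tau=\sqrt{1.5\ln n}$. Run $\lfloor\delta n/16\rfloor$ trials. In each trial, take a new column $d\in D$ and select the two rows of $T$, not selected before, with the largest entries in that column. At least $n/8$ rows are always available.

An entry exceeds $\tau$ with probability $n^{-3/4+o(1)}$, so both selected entries exceed $\tau$ with probability $1-o(1)$. The probability that some column outside $D$ sums to at least $2\tau$ on the selected rows is at most $ne^{-\tau^2}=n^{-1/2}$.

Each trial examines only entries that no earlier trial has examined. So, given the past, it fails to produce (2) with probability at most some $\epsilon_n\to0$. All trials fail with probability at most $\epsilon_n^{\lfloor\delta n/16\rfloor}$. Sum over the at most $4^n$ pairs $(D,T)$.

**(E4)** *For some three rows of $V$, at least $\delta n/4$ columns restrict to points in convex position in $\mathbb R^3$.*

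This is negligible by Lemma 3.

Now suppose that $n$ is large, that $|J_B\setminus J_A|\ge\delta n$, and that none of the four events occurs. Fix $(s,t)$ and let $D=J_B\setminus K$, so that $|D|\ge\delta n-1$. Let $T$ consist of the rows other than $s$ that are nowhere best responses on $(q,e_t]$ and are beaten by at least $n/4$ rows in column $t$ of $U$. Since (E1) fails, $|T|\ge n/2-2\ge n/4$.

Since (E3) fails, we can choose $r,r',d$ satisfying (2). Put $R=\{r,r'\}$ and $z=(e_r+e_{r'})/2$. Column $d$ is optimal at $p$ and strictly beats every column of $K$ at $z$. This gives (i).

Since (E2) fails, fewer than $\delta n/2$ columns $c\in D$ violate (ii). The columns of $D$ that violate (iii) are in convex position on the rows $r,r',s$. Since (E4) fails, there are fewer than $\delta n/4$ of them. Some $c\in D$ therefore satisfies both (ii) and (iii). ∎

### 5.2 The Probability of a Kernel

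To bound the chance that the two kernels are close, we need an estimate of $\pi_k$ that is valid for all $k$.

**Lemma 4.** *There is a constant $C$ such that $\binom nk\pi_k\le n^C2^{-n}$ whenever $n\ge2$ and $1\le k\le n$.*

*Proof.* Let $\Phi$ be the standard normal distribution function and $\varphi_d$ the standard normal density on $\mathbb R^d$. Write $\lesssim$ for inequality up to a factor $n^{O(1)}$, uniformly in $k$.

Let $M$ be the upper left $k\times k$ block of $U$. Almost surely, the equations $My=v\mathbf 1$ and $x^TM=v\mathbf 1^T$ determine a number $v$ and vectors $x,y$ whose coordinates sum to one. Put
$$a=\frac1{\sqrt k\,|x|},\qquad b=\frac1{\sqrt k\,|y|},\qquad \nu=\sqrt k\,v .$$
Here $|\cdot|$ is the Euclidean norm, so $a$ and $b$ are the cosines of the angles that $x$ and $y$ make with $\mathbf 1$.

The block is the kernel when $x,y>0$, the other rows earn less than $v$ against $y$, and the other columns concede more than $v$ against $x$. Conditioning on $M$ gives
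$$\pi_k=\mathbf E\Big[1_{\{x,y>0\}}\big(\Phi(\nu b)\Phi(-\nu a)\big)^{n-k}\Big]. \tag{3}$$
For $k=1$ this is at most $4^{1-n}$, so assume $k\ge2$. When $x,y>0$, we have $a,b\in[k^{-1/2},1]$ and $|v|\le\max|M_{ij}|$. The part of (3) with $|\nu|>n^2$ is thus at most $2n^2e^{-n^2/2}$, and we may discard it.

**Step 1: a joint density.** Put $d=k-1$ and use an orthonormal basis whose first vector is $\mathbf 1/\sqrt k$. In this basis $M$ is still standard Gaussian. Write
$$M=\begin{pmatrix}m_0&\xi^T\\ \zeta&N\end{pmatrix},\qquad \sqrt k\,x=(1,-\alpha),\qquad \sqrt k\,y=(1,-\beta),\qquad \sigma=\sqrt k\,\nu .$$
The defining equations become $\xi=N^T\alpha$, $\zeta=N\beta$ and $m_0=\sigma+\alpha^TN\beta$. Also $a^{-2}=1+|\alpha|^2$ and $b^{-2}=1+|\beta|^2$. Changing variables for fixed $N$ shows that $(\alpha,\beta,\sigma)$ has density
$$\psi=\mathbf E\big[\det(N)^2\,\varphi_d(N^T\alpha)\,\varphi_d(N\beta)\,\varphi_1(\sigma+\alpha^TN\beta)\big].$$

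By rotation invariance, take $\alpha$ and $\beta$ along the first axis. Absorb the two factors $\varphi_d$ into the law of $N$. Its entries remain independent centered Gaussians. The entry $Z=N_{11}$ now has variance $\kappa^2=(1+|\alpha|^2+|\beta|^2)^{-1}$. The other entries of the first row have variance $a^2$, and those of the first column have variance $b^2$. In the expansion of $\det(N)^2$, the cross terms have mean zero given $Z$. Therefore
$$\psi=(2\pi)^{-d}(d-1)!\,(ab)^{d-1}\kappa\ \mathbf E\big[(Z^2+(d-1)a^2b^2)\,\varphi_1(\sigma+|\alpha||\beta|Z)\big].$$

The quantity $\mathbf E\,\varphi_1(\sigma+|\alpha||\beta|Z)$ is the density at $\sigma$ of a centered normal variable with variance
$$1+|\alpha|^2|\beta|^2\kappa^2=(a^2+b^2-a^2b^2)^{-1}.$$
After weighting by this factor $\varphi_1$, the variable $Z$ is normal, with variance at most $1$ and mean at most $|\sigma|$ in absolute value. Hence
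$$\psi\le(2\pi)^{-d}(d-1)!\,(ab)^{d-1}(d+\sigma^2)\,e^{-\sigma^2(a^2+b^2-a^2b^2)/2}.$$

Let $\omega$ be the uniform probability measure on the unit sphere of $\mathbb R^k$. On the hemisphere around $\mathbf 1$, its density in the coordinate $\alpha$ is $c_ka^k$, where $c_k=\frac12\pi^{-k/2}\Gamma(k/2)$ and $\Gamma(\cdot)$ is Euler's function. The duplication formula gives
$$(2\pi)^{-d}(d-1)!\,c_k^{-2}=2\sqrt\pi\;\Gamma\!\left(\tfrac{k-1}2\right)\big/\,\Gamma\!\left(\tfrac k2\right)\le2\pi .$$
On the region $x,y>0$, $|\nu|\le n^2$, we also have $(ab)^{-2}\le k^2$. There, the density of $(x/|x|,\,y/|y|,\,\nu)$ with respect to $\omega\otimes\omega\otimes d\nu$ is therefore
$$\lesssim\exp\!\big(-\tfrac k2\nu^2(a^2+b^2-a^2b^2)\big). \tag{4}$$

**Step 2: positive directions.** For $a\in[0,1]$, let $\Omega(a)$ be the $\omega$-measure of the positive unit vectors whose cosine with $\mathbf 1$ is within $n^{-10}$ of $a$. We claim that, if $\rho>0$ and $|\mu|,\rho,1/\rho\le2n^2$, then
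$$\Omega(a)\lesssim\Phi(\mu)^k\exp\!\Big(k\Big[\frac{\mu^2}2-\mu\rho a+\frac{\rho^2-1}2-\ln\rho\Big]\Big). \tag{5}$$

For a standard Gaussian vector $X\in\mathbb R^k$, shifting the mean gives
$$\Phi(\mu)^k=\mathbf E\big[1_{\{X>0\}}\,e^{\mu\mathbf 1\cdot X-k\mu^2/2}\big].$$
The direction of $X$ is uniform and independent of $|X|/\sqrt k$. By Stirling's formula, the density of $|X|/\sqrt k$ at $\rho$ is at least a positive constant times $\rho^{-1}\exp(k[\ln\rho-(\rho^2-1)/2])$.

Restrict the expectation to the directions counted by $\Omega(a)$ and to $|X|/\sqrt k\in[\rho,\rho+n^{-10}]$. On this set, $\mu\mathbf 1\cdot X=k\mu\rho a+O(1)$, and the density bound varies by a bounded factor. This proves (5).

**Step 3: combining the estimates.** Divide the range $[0,1]^2\times[-n^2,n^2]$ of $(a,b,\nu)$ into $n^{O(1)}$ boxes of side $n^{-10}$. Within a box, both (4) and the power in (3) vary by bounded factors. For the latter, we use $|(\ln\Phi)'(u)|\le|u|+1$.

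Fix a box and a point $(a,b,\nu)$ in it. Choose $\rho,\rho'>0$ with $\rho\rho'=1$ and $\rho-\rho'=-\nu ab$. Both are at most $1+n^2$. Apply (5) to $\Omega(a)$ with parameters $(-\nu b,\rho)$, and to $\Omega(b)$ with parameters $(\nu a,\rho')$. The two bracketed exponents sum to
$$\frac{\nu^2(a^2+b^2)}2+\nu ab(\rho-\rho')+\frac{(\rho-\rho')^2}2=\frac{\nu^2(a^2+b^2-a^2b^2)}2 .$$
This cancels (4) exactly. So the contribution of the box to $\binom nk\pi_k$ is
$$\lesssim\binom nk\big(\Phi(-\nu b)\Phi(\nu a)\big)^k\big(\Phi(\nu b)\Phi(-\nu a)\big)^{n-k}\le\big(\Phi(-\nu b)\Phi(\nu a)+\Phi(\nu b)\Phi(-\nu a)\big)^n .$$
The base of the last power equals $\frac12-2(\Phi(\nu a)-\frac12)(\Phi(\nu b)-\frac12)$. This is at most $\frac12$, because $a,b\ge0$. Summing over the boxes proves the lemma. ∎

### 5.3 The Failure Rate

**Theorem 1.** *In an $n\times n$ game with independent standard Gaussian payoffs, for large $n$,*
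$$n^{-12}\,4^{-n}\le\Pr(g<S)\le4^{-n+o(n)}.$$
*Moreover, with probability at least $1-4^{-n+o(n)}$, contracts satisfying (a) and (b) of Proposition 2 exist for every cell and every $\varepsilon>0$.*

*Proof.* **Upper bound.** Fix $\delta\in(0,1/6)$. We apply Propositions 2 and 3 and their mirror images. Apart from a negligible event, the contracts exist for every cell unless
$$|J_B\setminus J_A|<\delta n\quad\text{and}\quad|I_A\setminus I_B|<\delta n .$$
In that case the sizes $|I_A|=|J_A|$ and $|I_B|=|J_B|$ differ by less than $\delta n$. Both symmetric differences $I_A\triangle I_B$ and $J_A\triangle J_B$ then have fewer than $3\delta n$ elements. Call two kernels *close* if they have this property.

A kernel is close to at most $2^{2nH_2(3\delta)}$ kernels, where $H_2$ is the binary entropy function. Let $\pi(\mathcal K)$ be the probability of the kernel $\mathcal K$. By independence and the inequality $2uv\le u^2+v^2$,
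$$\Pr(\text{the kernels are close})=\sum_{\mathcal K,\mathcal K'\text{ close}}\pi(\mathcal K)\pi(\mathcal K')\le2^{2nH_2(3\delta)}\sum_{k=1}^n\binom nk^2\pi_k^2 .$$
By Lemma 4, the last sum is at most $n^{2C+1}4^{-n}$. Since $\delta$ can be arbitrarily small, this proves the upper bound and the final assertion.

**Lower bound.** Put $\tau=3\sqrt{\ln n}$. Call a player's payoff matrix *peaked* if his kernel avoids the last row and the last column, the entry $(n,n)$ exceeds $\tau$, and all other entries are below $\tau$.

By Lemma 4, a kernel has size $k$ with probability at most $n^C\binom nk2^{-n}$. Its size is therefore at most $2n/3$ with probability $1-o(1)$. By symmetry, it avoids the last row and column with probability at least $1/9-o(1)$. The entries other than $(n,n)$ are all below $\tau$ with probability $1-o(1)$.

Neither of these two events involves the entry $(n,n)$, because whether $(I,J)$ is the kernel depends only on the rows in $I$ and the columns in $J$. That entry exceeds $\tau$ with probability at least $n^{-5}$. So a matrix is peaked with probability at least $n^{-6}$ for large $n$.

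Let $\pi'(\mathcal K)$ be the probability that a matrix is peaked and has kernel $\mathcal K$. This is the same for both players, by transposition and by permutation of the first $n-1$ rows and columns. There are at most $4^n$ kernels. By the Cauchy–Schwarz inequality, both matrices are peaked with the same kernel with probability
$$\sum_{\mathcal K}\pi'(\mathcal K)^2\ge n^{-12}4^{-n}.$$
On this event, $(n,n)$ is the only cell with total payoff $W$, and it lies outside the common kernel. Proposition 1 gives $g<S$. ∎

In a Gaussian game, almost surely, the kernels coincide exactly when some NE pays both players their minmax payoffs. Such an NE must be $(p,q)$, which gives $I_B\subseteq I_A$ and $J_A\subseteq J_B$, and counting forces equality. The proof shows that this event also has probability $4^{-n+o(n)}$. On the exponential scale, a game therefore resists full extraction as often as it already has an equilibrium that holds both players to their minmax payoffs.

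## 6 Discussion

BW ask why game miners are not observed in real markets. One explanation they consider is that most payoff structures cannot be mined. When the miner must succeed in every equilibrium, this explanation is right for the prisoner's dilemmas of Examples 1 and 2. It is wrong for all but a fraction $4^{-n+o(n)}$ of large Gaussian games.

Our contracts do rely on risk neutrality, exact knowledge of the payoffs, and large stakes on rare outcomes. It would be useful to know how much of the surplus can be guaranteed when payments are capped.

We have not characterized the individual games with $g=S$. Proposition 2 is only a sufficient condition. For instance, (iii) requires at least three columns in $J_B$. We also do not know whether the factor $e^{o(n)}$ in Theorem 1 can be replaced by a polynomial, or whether the rate is the same for other payoff distributions.

## References

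Bono, J. W. and Wolpert, D. H. (2014). Game mining: How to make money from those about to play a game. *Advances in Austrian Economics*. arXiv:2401.02353.

Cosson, R. and Massoulié, L. (2026). The value of random zero-sum games. arXiv:2601.07759.

Faris, W. G. and Maier, R. S. (1987). The value of a random game: The advantage of rationality. *Complex Systems* 1.

Jehiel, P., Moldovanu, B. and Stacchetti, E. (1996). How (not) to sell nuclear weapons. *American Economic Review* 86.

Jonasson, J. (2004). On the optimal strategy in a random game. *Electronic Communications in Probability* 9.

Kreps, V. L. (1974). Bimatrix games with unique equilibrium points. *International Journal of Game Theory* 3.

Monderer, D. and Tennenholtz, M. (2004). K-implementation. *Journal of Artificial Intelligence Research* 21.

Moulin, H. and Vial, J.-P. (1978). Strategically zero-sum games. *International Journal of Game Theory* 7.

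Ramírez, M. A., Kolumbus, Y., Nagel, R., Wolpert, D. and Jost, J. (2023). Game manipulators: The strategic implications of binding contracts. arXiv:2311.10586.

Segal, I. (1999). Contracting with externalities. *Quarterly Journal of Economics* 114.

Segal, I. (2003). Coordination and discrimination in contracting with externalities: Divide and conquer? *Journal of Economic Theory* 113.

Spiegler, R. (2000). Extracting interaction-created surplus. *Games and Economic Behavior* 30.

Wu, Y., McMahan, J., Chen, Y., Chen, Y., Zhu, X. and Xie, Q. (2023). Minimally modifying a Markov game to achieve any Nash equilibrium and value. arXiv:2311.00582.

Zhou, H. (2026). Equilibrium fluctuations and exact ties in random matrix games. arXiv:2611.38719.
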